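# What Self-Interested Learners Can Stabilise in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that stabilise learning in differentiable games usually allow a player to step against its own gradient. We ask what remains possible when every player must descend its own loss at every step. For nondegenerate fixed points of $n$-player games with at least two parameters per player, we give an exact answer. Local linear convergence is achievable unless some group of players faces a saddle of a weighted potential, and one look-ahead algorithm achieves it in every other case. With at least six parameters per player, a memoryless Lipschitz rule exists if and only if, in addition, every group has index $+1$. This is a converse to the index theorem of evolutionary game theory for any number of players. In generic confining games of this size, we further construct a self-interested learning flow that converges from almost every initialisation. It converges to local Nash equilibria whenever one of index $+1$ exists. The last two results follow from a flexibility theorem: away from potential games, self-interest constrains a flow only through its homotopy class.

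## 1 Introduction

**Problem Setting.** Simultaneous gradient descent can cycle or diverge in very simple games. Consensus Optimisation (Mescheder et al., 2017) and Symplectic Gradient Adjustment (Balduzzi et al., 2018) add stabilising corrections, which may ask a player to increase its own loss. Letcher et al. (2019) object to this, and build Stable Opponent Shaping (SOS) from the individually motivated updates of LOLA (Foerster et al., 2018).

They also ask where learning ought to converge. The origin of $L^1=L^2=xy$ is a Nash equilibrium, but it is a saddle of the common loss. On this basis they replace Nash equilibria by *stable fixed points*, where the game Hessian is positive semi-definite, and argue by analogy with a single loss that this condition should not be weakened.

Behind both points lies one question: *to which points can self-interested learners converge, locally and globally?*

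**Related Work.** Dynamics in which each player moves in an improving direction are the myopic adjustment dynamics of Swinkels (1993). An equilibrium that is asymptotically stable for such a dynamic has index $+1$ (Demichelis & Ritzberger, 2003). Hofbauer (2003) stated the converse for generic two-player finite games, and observed that it fails in a potential game; see Govindan et al. (2023). Du (2026) proves the converse for generic symmetric two-player games. These are the closest results to ours. We know of no converse for an arbitrary number of players, and no criterion covering non-generic games.

Other work studies block-diagonal preconditioners (So & Ma, 2025; Mahesh et al., 2026), better-reply paths (Friedman & Mezzetti, 2001), and higher-order rules that need not be improving (Toonsi & Shamma, 2023). Nonholonomic controllability was applied to voting by Schofield (1978), and to steering regularised learners by Zhang et al. (2026).

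Many global results are negative. They concern uncoupled dynamics (Hart & Mas-Colell, 2003), games with one parameter per player (Letcher, 2021), or degenerate games (Milionis et al., 2023). Biggar et al. (2026) construct convergent dynamics for nondegenerate finite games, without requiring players to improve.

**Contribution.** We first show that, once players have two parameters each, the example $L^1=L^2=xy$ is essentially the only obstruction to self-interested convergence. A single algorithm converges locally at every unobstructed fixed point (Theorem 1). These include all stable fixed points and, generically, all fixed points.

We then prove a flexibility theorem for improving vector fields (Theorem 2). For players with at least six parameters, it yields an exact criterion for convergence under Lipschitz rules (Theorem 3), an index converse for $n$-player finite games (Corollary 4), and almost-everywhere global convergence in generic games (Theorem 5).

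## 2 Background

### 2.1 Differentiable games

**Definition 1.** A *differentiable game* has $n$ players. Player $i$ controls $\theta^i\in\mathbb R^{d_i}$ and minimises a $C^2$ loss $L^i(\theta)$, where $\theta=(\theta^1,\dots,\theta^n)\in\mathbb R^d$. Write
$$\xi_i=\nabla_iL^i,\qquad \xi=(\xi_1,\dots,\xi_n),\qquad H=\nabla\xi .$$
A *fixed point* is a point $\bar\theta$ with $\xi(\bar\theta)=0$.

The diagonal blocks $H_{ii}$ are symmetric. Like Letcher et al. (2019), we consider only fixed points at which $H$ is invertible. The *index* of such a point is the sign of $\det H$. We write $P\succ0$ or $P\succeq0$ when the symmetric part of $P$ is positive definite or semi-definite.

### 2.2 Selfish learning

**Definition 2.** For $0<a<1$, a direction $g\in\mathbb R^d$ is *$a$-selfish* at $\theta$ if
$$\|g_i-\xi_i(\theta)\|\le a\|\xi_i(\theta)\|\qquad\text{for every player } i .$$

Each player may thus add any shaping term that is smaller than its own gradient by the factor $a$. In particular $\langle g_i,\xi_i\rangle\ge(1-a)\|\xi_i\|^2$. Conversely, suppose that
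$$\langle g_i,\xi_i\rangle\ge c\|\xi_i\|^2\quad\text{and}\quad\|g_i\|\le C\|\xi_i\|\qquad\text{for all } i, \tag{1}$$
where $0<c<C$. Expanding the square shows that $(c/C^2)g$ is $a$-selfish with $a^2=1-c^2/C^2$. Up to the learning rate, the definition therefore covers all gradient play with bounded, uniformly positive preconditioners.

SOS imposes a similar inequality on the joint update, relative to the LookAhead direction. Ours applies to each player and to its actual gradient. LookAhead, LOLA and SOS do not satisfy it in general.

**Definition 3.** A fixed point $\bar\theta$ is *learnable* if there is $a<1$ such that the following holds for all small $\alpha>0$. There are $C$ and $\rho<1$ such that every $\theta_0$ near $\bar\theta$ starts a sequence
$$\theta_{k+1}=\theta_k-\alpha g_k,\qquad g_k\ \ a\text{-selfish at }\theta_k,\qquad \|\theta_k-\bar\theta\|\le C\rho^k\|\theta_0-\bar\theta\| .$$
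It is *Lipschitz learnable* if one can take $g_k=g(\theta_k)$ for a single Lipschitz map $g$, independent of $\alpha$.

The first notion allows arbitrary memory and knowledge of the game.

### 2.3 Potential saddles

Let $H=H(\bar\theta)$. Player $j$ *influences* player $i$ if $H_{ij}\neq0$. The strongly connected components of this relation are called *groups*. Order them as $I_1,\dots,I_r$ so that $H$ is block lower triangular. Each group $I$ then has an invertible principal submatrix $H_I$. For weights $\lambda=(\lambda_i)$, let $\Lambda$ be the matrix that multiplies block $i$ by $\lambda_i$.

**Definition 4.** A group $I$ is *potential* if $\Lambda H_I$ is symmetric for some positive weights. It is a *potential saddle* if, moreover, $\Lambda H_I$ has a negative eigenvalue.

This is the weighted potential condition of Monderer & Shapley (1996), imposed at a single point. We count maxima as saddles. A one-player group is always potential.

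If $H\succeq0$, no $H_I$ has a negative eigenvalue. Stable fixed points therefore have no potential saddle, and satisfy $\det H_I>0$ for every group.

## 3 Method

### 3.1 Shaping at no cost

A player with two or more parameters can move orthogonally to its gradient. To first order this costs nothing, yet it changes the other players' gradients.

Such moves can be combined. Suppose players 1 and 2 alternately take small steps $v,w,-v,-w$, with $v\perp\xi_1$ and $w\perp\xi_2$. To second order, the loss changes caused by each player's own steps add up to
$$-v^\top H_{12}w\qquad\text{and}\qquad w^\top H_{21}v .$$
In a weighted potential game these have a vanishing weighted sum. In other games both can be negative. The loop then gives both players slack, which they can spend on moving in any direction.

### 3.2 Planned selfish shaping (PSS)

PSS finds such moves by looking ahead in the local quadratic model, as in model predictive control (Mayne et al., 2000).

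> **Algorithm 1: Planned Selfish Shaping**
>
> Fix $a\in(0,1)$, a horizon $T$ and a learning rate $\alpha$. Set $K=\lceil T/\alpha\rceil$ and repeat:
>
> 1. Compute $\xi$ and $H$ at $\theta$.
> 2. Over $0\le k\le K$ and block-diagonal $P_0,\dots,P_{k-1}$ with $\|P_l-\mathrm{Id}\|\le a$, minimise
> $$2^{k/K}\,\big\|(\mathrm{Id}-\alpha HP_{k-1})\cdots(\mathrm{Id}-\alpha HP_0)\,\xi\big\| .$$
> 3. Take any minimiser. Set $g=P_0\xi$, or $g=\xi$ if $k=0$, and update $\theta\leftarrow\theta-\alpha g$.

Every PSS direction is $a$-selfish, in every game and at every point.

## 4 Theoretical Results

Proofs are in Appendices A–E.

### 4.1 Local convergence

**Theorem 1.** Suppose $d_i\ge2$ for all $i$. A fixed point is learnable if and only if no group is a potential saddle. In that case there are $a_0<1$ and $T_0$ such that PSS converges to it locally at a linear rate, for all $a\in[a_0,1)$, all $T\ge T_0$ and all sufficiently small $\alpha>0$.

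No genericity is assumed. The proof shows that, at almost every point, weighted potentials are the only first-order constraints on costless moves and their commutators.

### 4.2 Flexibility of selfish flows

PSS may be discontinuous. Continuous rules are harder to build, since all trajectories must perform their loops coherently.

Define the one-forms $\omega_i(v)=\langle\xi_i,v_i\rangle$. A vector field $W$ is *improving* at $\theta$ if $\omega_i(W)<0$ there for all $i$. Let $\Delta\subset\mathbb R^n$ be the closed probability simplex, and put
$$D=\bigcap_i\ker\omega_i,\qquad N_\lambda=\Lambda H-H^\top\Lambda .$$
The *flexible set* $U$ consists of the points at which every $\xi_i$ is nonzero and no skew form $N_\lambda$, $\lambda\in\Delta$, vanishes on $D$. It is open because $\Delta$ is compact.

**Theorem 2.** Let the losses be smooth and $d\ge4n+4$. Let $Z_t$, $t\in[0,1]$, be a smooth family of nowhere vanishing vector fields on $U$ that agree outside a compact subset. If $Z_0$ is improving, then $\Phi_*Z_1$ is improving for some compactly supported diffeomorphism $\Phi$ of $U$.

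If $\xi(\theta)=H\theta$ is linear, the same holds for fields with $Z_t(2\theta)=2Z_t(\theta)$. Compactness is then taken modulo $\theta\sim2\theta$, and $\Phi(2\theta)=2\Phi(\theta)$.

Thus any dynamics in the right homotopy class is conjugate to a self-interested one. This is an $h$-principle in the sense of Gromov (1986).

### 4.3 Lipschitz rules

**Theorem 3.** Suppose $d_i\ge6$ for all $i$. A fixed point is Lipschitz learnable if and only if no group is a potential saddle and $\det H_I>0$ for every group $I$.

For a finite game, a *myopic adjustment dynamic* means here a Lipschitz flow on mixed strategy profiles in which each player's own motion weakly improves its payoff, and strictly so unless it is best responding.

**Corollary 4.** Consider a generic finite game with $n\ge2$ players, each having at least seven strategies. A completely mixed equilibrium is asymptotically stable for some myopic adjustment dynamic if and only if its index is $+1$.

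### 4.4 Global convergence

Call a game *confining* if $\langle\xi(\theta),\theta\rangle>0$ outside some ball. For example, losses with bounded gradients become confining under weight decay. Below, *generic* refers to a residual set of smooth games in the Whitney $C^\infty$ topology.

**Theorem 5.** Suppose $n\ge2$ and $d_i\ge6$ for all $i$. A generic confining game has a locally Lipschitz rule $g$, everywhere $a$-selfish for some $a<1$, with the following properties.

1. The flow $\dot\theta=-g(\theta)$ converges to a fixed point from almost every initialisation in $\mathbb R^d$.
2. If the game has a local Nash equilibrium of index $+1$, then almost every trajectory converges to such an equilibrium.

For any initial distribution with a density, the iteration $\theta\leftarrow\theta-\alpha g(\theta)$ has the same limit as the flow with probability tending to one as $\alpha\to0$.

## 5 Examples and Discussion

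**Bilinear games.** Let $x,y\in\mathbb R^m$, $L^1=x^\top y$ and $L^2=x^\top By$, with $B$ invertible. For $m\ge2$, the origin is learnable unless $B$ is a positive multiple of the identity. For $m\ge6$, it is Lipschitz learnable exactly when, in addition, $(-1)^m\det B>0$. Taking $B=\mathrm{diag}(1,1,1,1,1,2)$ gives a Lipschitz learnable Nash equilibrium at which gradient descent has six unstable directions.

**One parameter is not enough.** Take three scalar players with $\xi=(\mathrm{Id}-M)\theta$, where
$$M=\begin{pmatrix}0&1&2\\2&0&1\\1&2&0\end{pmatrix}.$$
They form one group, which is not potential since $M_{12}M_{23}M_{31}\ne M_{21}M_{32}M_{13}$. If $\xi\ge0$, a selfish direction satisfies $0\le g\le2\xi$. For $\alpha\le1/2$, the next gradient $\xi-\alpha g+\alpha Mg$ is again nonnegative, and its coordinate sum grows by $2\alpha\sum_i g_i$. The origin is therefore not learnable, so the threshold in Theorem 1 is sharp.

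**Limitations.** We do not claim that the threshold of six is sharp. The planning step of PSS is nonconvex, and we give no complexity bound for it. The rules in Theorems 3 and 5 are tailored to the game and use all players' losses, so they do not conflict with impossibility results for uncoupled learning. Finally, selfishness constrains each step. It does not make the learning rules best responses to one another.

## 6 Conclusion

The analogy with a single loss suggests that self-interested learners need positive curvature to converge. For players with several parameters, this is true only inside potential groups. Elsewhere, costless moves that shape opponents' gradients can stabilise any nondegenerate fixed point. With six parameters per player, Lipschitz rules face only the further obstruction of the index, and generic confining games admit self-interested flows that converge almost everywhere. Whether such rules can be made efficient remains open.

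# Appendices

In Appendices A, B and D we fix $H=H(\bar\theta)$. The *linear model* has state $x\in\mathbb R^d$ and simultaneous gradient $u=Hx$.

## A Non-convergence Proofs

**Proposition A.1.** If some group is a potential saddle, then $\bar\theta$ is not learnable.

*Proof.* Suppose it is learnable, and fix a small $\alpha$. Given $x_0$, take the sequence starting at $\bar\theta+\varepsilon x_0$ and divide its displacements and directions by $\varepsilon$. As $\varepsilon\to0$, a diagonal subsequence converges to an $a$-selfish sequence of the linear model with $\|x_k\|\le C\rho^k\|x_0\|$.

Let $I$ be the potential saddle. The matrix $\Lambda H_I^{-1}=\Lambda(\Lambda H_I)^{-1}\Lambda$ is symmetric and has a negative eigenvalue. Put $q(u)=u_I^\top\Lambda H_I^{-1}u_I$, and choose $u_0=Hx_0$ supported on $I$ with $q(u_0)<0$.

Earlier groups have zero gradient and never move, and later groups do not influence $I$. Each step therefore sends $u_I$ to $u_I-\alpha H_Ig_I$, and changes $q$ by
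$$-2\alpha\,u_I^\top\Lambda g_I+\alpha^2g_I^\top\Lambda H_Ig_I\le\Big(-2\alpha(1-a)\min_i\lambda_i+4\alpha^2\|\Lambda H_I\|\Big)\|u_I\|^2 .$$
This is nonpositive for small $\alpha$. So $q(u_k)\le q(u_0)<0$ for all $k$, contradicting $x_k\to0$. ∎

**Proposition A.2.** If $\bar\theta$ is Lipschitz learnable, then $\det H_I>0$ for every group.

*Proof.* By Arzelà–Ascoli, the maps $x\mapsto g(\bar\theta+\varepsilon x)/\varepsilon$ converge locally uniformly along a subsequence to a Lipschitz map $g^0$. It is $a$-selfish for the linear model, and $F=\mathrm{Id}-\alpha g^0$ satisfies $\|F^k(x)\|\le C\rho^k\|x\|$.

Let $E_l$ be the subspace where the coordinates of $I_1,\dots,I_{l-1}$ vanish. Both $H$ and $F$ preserve it. An asymptotically stable fixed point of a continuous map has fixed point index one (Krasnosel'skii & Zabreiko, 1984). Hence $g^0|_{E_l}$ has degree one at the origin.

Since $\langle g^0(x),Hx\rangle>0$ for $x\ne0$, the straight homotopy from $g^0$ to $H$ has no other zero. Thus $\prod_{k\ge l}\det H_{I_k}>0$ for every $l$, and each factor is positive. ∎

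## B Convergence of PSS

**Lemma B.1.** If all players form one non-potential group, then $N_\lambda\ne0$ for every $\lambda\in\Delta$.

*Proof.* If $N_\lambda=0$, then $\lambda_iH_{ij}=\lambda_jH_{ji}^\top$. So $\lambda_i>0$ and $H_{ij}\neq0$ imply $\lambda_j>0$. By strong connectivity all weights are positive, and the group is potential. ∎

Let $\mathfrak g$ be the Lie algebra generated by the matrices $AH$, with $A$ block diagonal and skew. These generate the costless moves.

**Lemma B.2.** Suppose all $d_i\ge2$. For $x$ outside a proper algebraic set, and every $\lambda\in\mathbb R^n$,
$$\langle\Lambda u,Mx\rangle=0\ \text{ for all }M\in\mathfrak g\quad\Longrightarrow\quad N_\lambda=0 .$$

*Proof.* The diagonal blocks of $N_\lambda$ vanish. Fix $i\ne j$ and write $R=H_{ij}$, $S=H_{ji}^\top$. We must show that $\lambda_iR=\lambda_jS$.

Let $A$ and $B$ be skew and supported on blocks $i$ and $j$ respectively. Put $v=Au_i$, $w=Bu_j$ and $v'=AH_{ii}v$. Taking $M=[AH,BH]$ and $M=[AH,[AH,BH]]$ gives
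$$\lambda_i\,v^\top Rw-\lambda_j\,v^\top Sw=0, \tag{2}$$
$$\lambda_i\big(v'^\top Rw+2v^\top RBS^\top v\big)-\lambda_j\,v'^\top Sw=0. \tag{3}$$
As $(A,B,u)$ varies, $(v,w)$ takes all values, because $d_i,d_j\ge2$.

Suppose $R$ and $S$ are multiples of one nonzero matrix $E$. Choose $A,B$ so that $v^\top Ew$ is a nonzero polynomial in $u$. Off its zero set, (2) gives $\lambda_iR=\lambda_jS$.

Now suppose $R$ and $S$ are linearly independent. Two independent linear maps whose values are everywhere parallel have a common one-dimensional range. This cannot hold both for $R,S$ and for their transposes, since $R$ and $S$ would then be proportional. Exchanging $i$ and $j$ if necessary, we may assume that $R^\top v$ and $S^\top v$ are independent for some $v$.

View (2)–(3) as a linear system in $(\lambda_i,\lambda_j)$. The part of its determinant that has degree one in $u_j$ is
$$2\,(v^\top Sw)\,(v^\top RBS^\top v).$$
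Both factors are nonzero polynomials in $(A,B,u)$. For suitable $A,B$, the determinant is therefore a nonzero polynomial in $u$. Off its zero set, $\lambda_i=\lambda_j=0$.

Removing these zero sets for all pairs proves the lemma. ∎

Let $\mathcal S$ be the closed semigroup generated by the matrices $e^{-PH}$, with $P\succeq0$ block diagonal. Write $x\rightsquigarrow y$ if $y\in\overline{\mathcal Sx}$. This relation is transitive. The next proof uses Lie saturation (Jurdjevic & Kupka, 1981).

**Proposition B.3.** If all $d_i\ge2$ and no group is a potential saddle, then $x\rightsquigarrow0$ for every $x$.

*Proof.* If $x$ vanishes on $I_1,\dots,I_{l-1}$, matrices $P$ supported on $I_l$ act on its coordinates as in the game with Hessian $H_{I_l}$, and fix all other coordinates. We can therefore clear the groups in order, and assume there is only one.

If this group is potential, then $\Lambda H\succ0$. So $H$ has positive eigenvalues and $e^{-tH}x\to0$. Assume now that it is not potential, and that $x\ne0$.

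*Reaching a generic point.* If some block of $u$ vanishes, strong connectivity gives $i,j$ with $u_i=0$, $u_j\ne0$ and $H_{ij}\ne0$. The vectors $P_ju_j$ with $P_j\succ0$ fill an open half-space, so one of them has $H_{ij}P_ju_j\ne0$. Flowing briefly with this $P_j$ makes $u_i$ nonzero and keeps the nonzero blocks nonzero. After repeating, all blocks are nonzero.

The map $P\mapsto e^{-PH}x$ is then a submersion near $P=0$. So the small $P\succ0$ reach an open set. We may thus assume that all $u_i\neq0$ and that Lemma B.2 applies at $x$.

*Contracting.* By Lemmas B.1 and B.2, no $\lambda\in\Delta$ annihilates the subspace
$$\big\{\big(\langle u_i,(Mx)_i\rangle\big)_i: M\in\mathfrak g\big\}\subseteq\mathbb R^n .$$
By Gordan's alternative, this subspace contains a strictly positive vector, given by some $M$. For small $\delta>0$, the vector $w=Mx+\delta x$ has $\langle u_i,w_i\rangle>0$ for all $i$. Hence $w=Pu$ for some block-diagonal $P\succ0$, and
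$$(M-PH)x=-\delta x .$$

The semigroup $\mathcal S$ contains $e^{tAH}$ for every real $t$ and block-diagonal skew $A$. By the Trotter and commutator formulas it contains $e^{tM}$, and then $e^{t(M-PH)}$ for $t\ge0$. These matrices send $x$ to $e^{-\delta t}x$. ∎

**Proof of Theorem 1.** Necessity is Proposition A.1. Suppose no group is a potential saddle.

By Proposition B.3, each unit vector $u$ is mapped to norm less than $1/5$ by a finite product of matrices $e^{-t_lHP_l}$. By continuity we may take every $P_l\succ0$, and by compactness finitely many products serve all unit vectors. Shrinking the $P_l$ and lengthening the $t_l$, we may assume $\|P_l-\mathrm{Id}\|\le a_0<1$. Let $T_0$ bound the total time of each product.

For small $\alpha$, replacing each factor by $(\mathrm{Id}-\alpha HP_l)^{\lfloor t_l/\alpha\rfloor}$ gives, for every $u$, a plan of at most $T_0/\alpha$ steps that ends with norm at most $\|u\|/4$.

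Fix $a\ge a_0$, $T\ge T_0$ and such an $\alpha$ with $2\alpha\|H\|<1$. Let $J(u,H')$ be the minimum in Algorithm 1 for gradient $u$ and Hessian $H'$. The plan matrices form a compact family of invertible matrices. So for $H',H''$ near $H$,
$$c\|u\|\le J(u,H')\le\tfrac23\|u\|,$$
$$|J(u,H')-J(u',H'')|\le C\big(\|u-u'\|+\|H'-H''\|\,\|u\|\big).$$

The empty plan costs $\|u\|$, so optimal plans are nonempty when $u\neq0$. Dropping the first step of one gives
$$J(u-\alpha H'P_0u,\,H')\le2^{-1/K}J(u,H').$$
As $\theta\to\bar\theta$, the true next gradient differs from the predicted one by $o(\|\xi\|)$, and the Hessian changes by $o(1)$. Each PSS step therefore multiplies $J(\xi(\theta),H(\theta))$ by at most $2^{-1/K}+o(1)$. Since $J$ is comparable to $\|\theta-\bar\theta\|$, local linear convergence follows. ∎

## C Flexibility Proofs

Let $O\subseteq U$ be open and $\varphi:O\to\mathbb R$ smooth. A diffeomorphism of $O$ is *admissible* if it has compact support and preserves $\varphi$. Pushing forward by such a map preserves the condition $d\varphi(W)=1$.

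A covector $\eta$ at a point of $U$ is *good* if $\eta|_D\ne0$ and no $N_\lambda$, $\lambda\in\Delta$, vanishes on $D\cap\ker\eta$. Otherwise it is *bad*. Goodness is an open condition. For sections $E,F$ of $D$ we have $\omega_i([E,F])=-d\omega_i(E,F)$, and hence
$$\sum_i\lambda_i\,\omega_i([E,F])=E^\top N_\lambda F. \tag{4}$$

The first lemma uses $\varphi$ as a clock for fast oscillations, in the spirit of Nash (1954) and Sussmann & Liu (1991).

**Lemma C.1.** Suppose $d\varphi$ is good throughout $O$, $d\varphi(W)=1$, and $W$ is improving outside a compact subset of $O$. Then $\Phi_*W$ is improving on $O$ for some admissible $\Phi$.

*Proof.* The spaces $D'=D\cap\ker d\varphi$ form a smooth distribution. By (4) and Gordan's alternative, each point has local sections $E_l,F_l$ of $D'$ with $\omega_i(\sum_l[E_l,F_l])>0$ nearby, for all $i$. Multiplying all the sections by a cutoff multiplies these numbers by its square. By compactness and scaling, there are finitely many compactly supported sections of $D'$ such that
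$$W-\sum_l[E_l,F_l]\quad\text{is improving on }O. \tag{5}$$

Take one pair $E,F$ and put $G=[E,F]$. All three fields preserve $\varphi$. Writing $e^{tE}$ for the flow of $E$, define
$$\Phi(\theta)=e^{s_2F}e^{s_1E}e^{s_0G}(\theta),$$
where the times are the following functions of $\varphi=\varphi(\theta)$:
$$s_0=\frac{\sin 2m\varphi}{2m},\qquad s_1=\frac{\sin m\varphi}{\sqrt m},\qquad s_2=-\frac{2\cos m\varphi}{\sqrt m}.$$
These times are constant on each level set. So $\Phi$ is admissible, and is inverted by reversing the flows. The chain rule gives
$$\Phi_*W=(e^{s_2F}e^{s_1E}e^{s_0G})_*W+s_0'\,(e^{s_2F}e^{s_1E})_*G+s_1'\,(e^{s_2F})_*E+s_2'F,$$
with the times frozen inside each pushforward. Now $(e^{tF})_*E=E+tG+O(t^2)$, and
$$s_0'+s_1's_2=\cos2m\varphi-2\cos^2m\varphi=-1 .$$
Therefore
$$\Phi_*W=W-G+s_1'E+s_2'F+O(m^{-1/2}),$$
where the error is supported in a fixed compact set.

Every $\omega_i$ annihilates $E$ and $F$. So for large $m$, $\omega_i(\Phi_*W)$ is as close as we like to $\omega_i(W-G)$. Treat the pairs in (5) one after another, choosing each frequency after the previous ones. The total error can be made smaller than the margin in (5) on the union of the supports. ∎

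The second lemma corrects a field along a submanifold of small dimension. It is related to the compression theorem of Rourke & Sanderson (2001).

**Lemma C.2.** Suppose $d\varphi(W)=d\varphi(Z)=1$, that $Z$ is improving on $O$, and that $W$ is improving on a relatively closed set $A\subset O$. Let $Q$ be a compact subset of an $m$-dimensional submanifold $M\subset O$, with $d\ge2m+2$. Then $\Phi_*W$ is improving on $A\cup Q$ for some admissible $\Phi$.

*Proof.* Choose a cutoff $0\le\chi\le1$ with compact support in $O\setminus A$, equal to one near the points of $Q$ where $W$ is not improving. Take its support small enough that $Q'=M\cap\operatorname{supp}\chi$ is compact. We make two small perturbations.

First, we arrange that $W\notin TM$ on $Q'$. If $Y$ is tangent to the level sets, the flow of $(\varphi-\varphi(\theta))Y$ changes the value of $W$ at $\theta$ with velocity $Y(\theta)$. So some finite-dimensional family of admissible diffeomorphisms, supported off $A$, varies the value of $W$ submersively within $\{d\varphi=1\}$ at every point near $Q'$. Tangency to $M$, where it is possible, has codimension $d-m>m$ in this hyperplane. By Sard's theorem, arbitrarily small members of the family remove all tangencies. We choose one that keeps $W$ improving on $Q\cap\{\chi<1\}$.

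Second, we perturb $Z$ within $\{d\varphi=1\}$ so that $Z\notin TM+\mathbb RW$ on $Q'$, keeping it improving there. The excluded set has codimension $d-1-m>m$, so this is also possible.

Put $W_s=W+s\chi(Z-W)$ for $s\in[0,1]$. These fields are nowhere tangent to $M$ on $Q'$, and $W_1$ is improving on $Q$ by convexity. A partition of unity gives functions $h_s$, smooth in $s$, with $h_s=0$ and $dh_s(W_s)=1$ on $Q'$. Let $\Phi_s$ be the flow of the time-dependent field
$$V_s=h_s\,\chi\,(Z-W).$$
It is admissible, equals the identity near $A$, and fixes $M$ pointwise. At points of $M$,
$$(\nabla V_s)W_s=\chi(Z-W)=\partial_sW_s .$$
So $W_s$ solves the linearised flow equation there, and $(\Phi_1)_*W=W_1$ on $M$. ∎

**Lemma C.3.** Let $\varphi_0$ be smooth on $O$ and $\varphi=\varphi_0+\langle c,\cdot\rangle$. Let $\Sigma$ be the set where $d\varphi$ is bad. For almost every $c\in\mathbb R^d$, there are relatively closed sets
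$$\varnothing=\Sigma_{-1}\subseteq\Sigma_0\subseteq\dots\subseteq\Sigma_s=\Sigma$$
such that each point of $\Sigma_k\setminus\Sigma_{k-1}$ has a neighbourhood in $\Sigma_k$ contained in a submanifold of dimension $2n+1$.

*Proof.* Fix a point of $U$ and $\lambda\in\Delta$, and choose $v,w\in D$ with $v^\top N_\lambda w\neq0$. If $\eta|_D\ne0$ and $N_\lambda$ vanishes on $D\cap\ker\eta$, then $N_\lambda|_D=\eta\wedge\zeta$ for some $\zeta$. This forces
$$\eta\in\operatorname{span}(\omega_1,\dots,\omega_n,N_\lambda v,N_\lambda w).$$
The same holds if $\eta|_D=0$. As $\lambda$ has $n-1$ parameters, the bad covectors at a point form a semialgebraic set of dimension at most $2n+1$.

The pairs $(\xi,H)$ satisfying the conditions that define $U$ form an open semialgebraic set. Over it, the bad triples $(\xi,H,\eta)$ form a relatively closed semialgebraic set. Stratify the latter into finitely many smooth strata, on each of which the projection to $(\xi,H)$ has constant rank (van den Dries & Miller, 1996).

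The fibres have dimension at most $2n+1$. So each stratum is locally contained in the zero set of a smooth map $G$ into $\mathbb R^{d-2n-1}$ with $\partial_\eta G$ surjective. Countably many such maps suffice. For each one,
$$(\theta,c)\mapsto G\big(\xi(\theta),H(\theta),d\varphi_0(\theta)+c\big)$$
is a submersion. By Sard's theorem, for almost every $c$ all the zero sets in $\theta$ are submanifolds of dimension $2n+1$. Let $\Sigma_k$ be the preimage of the union of strata of dimension at most $k$. ∎

**Proposition C.4.** Let $d\ge4n+4$. Suppose $Z$ is improving on $O$, $W=Z$ outside a compact subset, and some smooth $\varphi_0$ has $d\varphi_0(Z)>0$ and $d\varphi_0(W)>0$. Then $\Phi_*W$ is improving for some compactly supported diffeomorphism $\Phi$ of $O$.

*Proof.* Shrink $O$ to a relatively compact neighbourhood of that subset. Choose $c$ as in Lemma C.3, small enough that $d\varphi$ is positive on both fields. Multiplication by a positive function does not affect whether a field or its pushforward is improving. So we may assume $d\varphi(W)=d\varphi(Z)=1$.

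Suppose $W$ has been made improving on $\Sigma_{k-1}$. The points of $\Sigma_k$ where it is not improving form a compact set disjoint from $\Sigma_{k-1}$. Cover this set by the relative interiors of finitely many compact sets $Q_l\subset\Sigma_k$, each lying in a submanifold of dimension $2n+1$. Let $A$ be the complement in $\Sigma_k$ of these interiors.

Since $d\ge2(2n+1)+2$, we can apply Lemma C.2 to each $Q_l$ in turn, adding it to $A$ afterwards. This makes $W$ improving on $\Sigma_k$, and by induction on $\Sigma$.

The points where $W$ is not improving now form a compact subset of $O\setminus\Sigma$. Apply Lemma C.1 on that open set. ∎

**Proof of Theorem 2.** Cover the support of the homotopy by finitely many small balls in $U$, and divide $[0,1]$ into short intervals. As the fields never vanish, we can arrange that on each ball and each interval, one linear function increases strictly along all the $Z_t$.

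With a partition of unity, pass from one division time to the next by changing the field in one ball at a time, through convex combinations. This gives a finite sequence of fields from $Z_0$ to $Z_1$. Consecutive fields $Z,Z'$ differ on a compact subset of a ball $O$, where some function $\varphi_0$ increases strictly along both.

If $\Phi_*Z$ is improving, apply Proposition C.4 on $\Phi(O)$ to $\Phi_*Z$, $\Phi_*Z'$ and $\varphi_0\circ\Phi^{-1}$. This makes $Z'$ improving after a further diffeomorphism, and induction completes the proof.

In the linear case, $U$ and the improving condition are invariant under doubling. Run the same argument in the quotient. Each $\Phi(O)$ is simply connected, so it lifts injectively to $U$. Proposition C.4 applies to the lift, and the resulting diffeomorphism extends by doubling. ∎

## D Lipschitz Rules

In the next three statements we work in the linear model. We assume that all players form one non-potential group and that all $d_i\ge6$. Then $n\ge2$, and so $d\ge4n+4$.

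**Lemma D.1.** The complement of $U$ is a closed semialgebraic cone of codimension at least two. In particular, $U\cap\mathbb S^{d-1}$ is connected.

*Proof.* Each set $\{u_i=0\}$ has codimension $d_i$. At any other point outside $U$, Lemma B.1 gives a nonzero block $N=\lambda_iH_{ij}-\lambda_jH_{ji}^\top$ that vanishes on $u_i^\perp\times u_j^\perp$.

Fix this $N$. If $N(u_j^\perp)=0$, then $u_j$ lies on a fixed line. Otherwise $u_i$ lies on the line $N(u_j^\perp)$, which is determined by $u_j$. Both conditions have codimension at least five. Varying the ratio $\lambda_i:\lambda_j$ lowers this by at most one. ∎

**Lemma D.2.** There is a rational block-diagonal $P\succ0$ such that every nonzero forward orbit of $X(x)=-PHx$ meets $U$.

*Proof.* Let $q$ be a nonzero homogeneous polynomial vanishing outside $U$. We first choose $P$ so that $q$ vanishes at no complex eigenvector of $PH$.

Suppose $P$ is complex, block diagonal and invertible, with $PHz=\mu z$, $z\neq0$ and $q(z)=0$. Since $\mu\ne0$, the vectors $z$ and $Hz$ have the same set $I$ of nonzero blocks. Let $d_I=\sum_{i\in I}d_i$.

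The point $[z]$ lies in a proper subvariety of $\mathbb P(\mathbb C^{d_I})$. If $I$ contains every player, this is $\{q=0\}$. Otherwise it is $\{(Hz)_j=0\text{ for }j\notin I\}$, which is proper by strong connectivity. So $([z],\mu)$ has at most $d_I-1$ parameters. Given these, the eigenvector equation imposes $d_I$ independent linear conditions on $P$. All such $P$ therefore lie in a proper algebraic set, and we choose a rational $P\succ0$ outside it.

If a nonzero forward orbit avoided $U$, then $q(e^{-tPH}x)=0$ for all $t\geq0$, and hence for all complex $t$. Send $t$ to infinity along a complex ray on which distinct eigenvalues give distinct growth rates. By the Jordan form, the line through $e^{-tPH}x$ converges to an eigenline. The polynomial $q$ vanishes on it, a contradiction. ∎

**Proposition D.3.** If $\det H>0$, there is a Lipschitz field $f$ on $\mathbb R^d$ such that:

1. $f$ is smooth off the origin and $f(2x)=2f(x)$;
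2. $f=X$ outside $U$, and $g=-f$ satisfies (1);
3. the origin is globally exponentially stable for $\dot x=f(x)$.

*Proof.* Let $\sigma_t$ denote the flow induced by $X$ on the unit sphere. By Lemma D.2 and compactness, there are $T$ and a smooth $\chi\ge0$, compactly supported in $U\cap\mathbb S^{d-1}$, with $\int_0^T\chi(\sigma_t)\,dt\ge1$ along every orbit. Put
$$Z(x)=X(x)-\kappa\,\chi(x/\|x\|)\,x .$$
This induces the same flow on the sphere, and its solutions satisfy $\|x(T)\|\le e^{\|PH\|T-\kappa}\|x(0)\|$. For large $\kappa$ it is exponentially stable.

In particular, $Z(x)$ is never a nonnegative multiple of $x\ne0$. So on the sphere, $Z$ is homotopic to $-\mathrm{Id}$ through nonvanishing maps and has degree $(-1)^d$. The field $X$ has the same degree, since $\det(PH)>0$.

We use the relative form of Hopf's degree theorem. If two maps $\mathbb S^{d-1}\to\mathbb R^d\setminus\{0\}$ have equal degree and agree outside a compact subset of a connected open set, then they are joined by a homotopy with compact support in that set. By Lemma D.1 this applies to $X$ and $Z$. Extend the homotopy homogeneously. Theorem 2 gives a diffeomorphism $\Phi$, commuting with doubling, such that $f=\Phi_*Z$ is improving on $U$. Set $f(0)=0$.

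The derivative of $f$ is invariant under doubling, so $f$ is Lipschitz. The bounds (1) hold for $-X$, and hold for $-f$ on the support of $\Phi$ by compactness modulo doubling. Finally, $\|\Phi(x)\|$ is comparable to $\|x\|$, so $f$ inherits exponential stability from $Z$. ∎

**Proof of Theorem 3.** Necessity follows from Appendix A.

For sufficiency, let $f_k$ be the field of Proposition D.3 for the group $I_k$ if that group is not potential. Otherwise let $f_k(y)=-H_{I_k}y$, which is also exponentially stable. For large $T$, define
$$V_k(y)=\int_0^T\|y(t)\|^2dt$$
along the flow of $f_k$. Then $\nabla V_k\cdot f_k=\|y(T)\|^2-\|y\|^2\le-\frac12\|y\|^2$. Since $V_k(2y)=4V_k(y)$, this function is comparable to $\|y\|^2$ and has Lipschitz gradient.

In the original game, put
$$y_k=H_{I_k}^{-1}\xi_{I_k}(\theta),\qquad g_{I_k}(\theta)=-f_k(y_k).$$
Near $\bar\theta$, the rule $g$ is Lipschitz and satisfies (1) exactly. So a constant multiple of it is selfish. One step changes $y_k$ by
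$$\alpha\Big(f_k(y_k)+\sum_{l<k}H_{I_k}^{-1}H_{I_kI_l}f_l(y_l)+o(\|y\|)\Big).$$

Let $V=\sum_k\varepsilon^kV_k(y_k)$ with $0<\varepsilon<1$. For $l<k$, the cross terms satisfy
$$\varepsilon^k\|y_k\|\|y_l\|\le\sqrt\varepsilon\,\big(\varepsilon^k\|y_k\|^2+\varepsilon^l\|y_l\|^2\big).$$
Fix $\varepsilon$ small enough to absorb them. Then for all small $\alpha$, each step multiplies $V$ by at most $1-c\alpha$, on a neighbourhood independent of $\alpha$. The same computation gives $\dot V\le-cV$ along $\dot\theta=-g$. ∎

**Proof of Corollary 4.** Use affine coordinates on the simplices, with negative payoffs as losses, so that $d_i\ge6$. Generic games have only regular equilibria (Harsanyi, 1973), so $H$ is invertible. If the equilibrium is asymptotically stable, the dynamic has degree $(-1)^d$ there. The dynamic is also homotopic to $-\xi$, so $\det H>0$.

For the converse, consider the pairs consisting of a game and a completely mixed equilibrium. They form a vector bundle over the interior profiles, with the same dimension as the space of games. On each fibre the off-diagonal blocks of $H$ take arbitrary values. The pairs for which some $H_{ij}$ and $H_{ji}^\top$ are dependent thus form a set of lower dimension.

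Generically, then, all players form one non-potential group. The preceding proof gives a stable improving flow near the equilibrium. Join it by a cutoff to the Brown–von Neumann–Nash dynamic. Convex combinations preserve improvement, so the result is a myopic adjustment dynamic. ∎

## E Global Convergence

We start from a selfish field with the desired local behaviour. We then redirect almost all stray orbits into a sink, ignoring self-interest, and restore self-interest by Theorem 2. The redirection uses a variant of the plug of Wilson (1966).

**Lemma E.1.** Let $\mathcal B=\mathbb S^1\times\{\|p\|\le3\}\times[-2,2]$, with coordinates $(\vartheta,p,z)$ and $p\in\mathbb R^{d-2}$. There is a smooth field $W$, equal to $\partial_z$ near $\partial\mathcal B$, such that:

1. the straight homotopy from $\partial_z$ to $W$ never vanishes;
2. every orbit with $\|p\|\ne2$ leaves through the top face;
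3. an orbit entering the bottom with $\|p\|>2$ leaves with the same $(\vartheta,p)$;
4. an orbit entering the bottom with $\|p\|<2$ leaves with $\|p\|<1$.

*Proof.* Let $A=\{1\le\|p\|\le2,\ z=\pm1\}$. Define $W$ by
$$\dot z=b(p,z),\qquad\dot\vartheta=r(p,z),\qquad\dot p=-\beta(p,z)\,p ,$$
with smooth coefficients chosen as follows.

- $b\ge0$ is even in $z$, equals one near the boundary, and vanishes exactly on $A$.
- $r$ is odd in $z$, vanishes near the boundary, and is nonzero on $A$.
- $\beta\ge0$ is positive exactly where $\|p\|<2$ and $|z|<3/2$.

Property 1 is immediate. If $\|p\|>2$, then $p$ is constant and $b>0$. The total change in $\vartheta$ is $\int_{-2}^2(r/b)\,dz=0$, which gives property 3.

If $\|p\|<2$, then $z$ is nondecreasing and $p$ shrinks along a ray. If the orbit stayed forever, $(p,z)$ would converge to a point with $b=0$, $\beta p=0$ and $\|p\|<2$. No such point exists, which gives property 2.

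Finally, $b\le C|z-1|$ while $1\le\|p\|\le2$. By Grönwall's inequality, an orbit from the bottom cannot reach $z=1$ while $p$ remains in this range. This gives property 4. ∎

Let $\mathcal P$ be the countable family of matrix functions
$$P(\theta)=\mathrm{Id}+\sum_l\beta_l(\theta)(P_l-\mathrm{Id}).$$
Here the sum is finite, and the $P_l\succ0$ are rational and block diagonal. The $\beta_l$ are standard bump functions on disjoint rational balls, equal to one on the concentric half-balls.

**Lemma E.2.** Let $n\geq 2$ and all $d_i\ge6$. A generic game has the following properties.

1. At each zero of $\xi$, the matrices $H$ and $H_{ii}$ are invertible, and all players form one non-potential group.
2. Each $S_i=\{\xi_i=0\}$ is a submanifold of codimension $d_i$, and $U=\mathbb R^d\setminus\bigcup_iS_i$.
3. For every $P\in\mathcal P$, no nonconstant orbit segment of $-P\xi$ lies in $\bigcup_iS_i$.

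*Proof.* By Thom's transversality theorem, the jet of a generic game is transverse to any given countable family of submanifolds of jet space. It therefore avoids those of codimension greater than $d$. This gives property 1 and the first part of property 2.

Put $e=d-n\ge5n$. Fix nonzero gradients and $\lambda\in\Delta$ with $\lambda_i>0$. The vanishing of $N_\lambda$ on $D$ imposes at least
$$(d_i-1)(e-d_i+1)\ge5(e-5)$$
independent linear conditions on $H$. Letting $\lambda$ vary leaves codimension at least $5(e-5)-(n-1)>d$. This completes property 2.

For property 3, let $Y=-P\xi$ and let $v$ be a coordinate direction of player $i$. Where $\xi\ne0$, consider the equations $Y^k(\partial_vL^i)=0$ for $0\le k\le d$. The $k$th has leading term $\nabla^{k+1}L^i(Y,\dots,Y,v)$, and otherwise involves only lower derivatives. So the equations define a submanifold of codimension $d+1$, which a generic jet avoids. Hence no nonconstant segment lies in $S_i$. A segment in $\bigcup_iS_i$ would have a subsegment in a single $S_i$, by Baire's theorem. ∎

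**Proof of Theorem 5.** Take a confining game satisfying Lemma E.2. It has finitely many fixed points. Their indices sum to one, since $\xi$ points outward on large spheres. Let $\mathcal T$ be the set of local Nash equilibria of index $+1$ if there are any, and the set of all fixed points of index $+1$ otherwise. In both cases $\mathcal T\ne\varnothing$.

*Step 1: a selfish field with sinks at $\mathcal T$.* For each fixed point $\bar\theta\notin\mathcal T$, choose a rational block-diagonal $P_{\bar\theta}\succ0$ such that $P_{\bar\theta}H$ has an eigenvalue with negative real part. If $\det H<0$, the identity works. Otherwise $\bar\theta$ is not a local Nash equilibrium, so some $H_{ii}$ has a negative eigenvalue. We then take the identity on block $i$ and a small multiple of it elsewhere.

For $\bar\theta\in\mathcal T$, take $P_{\bar\theta}$ and $f_{\bar\theta}$ from Lemma D.2 and Proposition D.3.

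Choose $P\in\mathcal P$ equal to $P_{\bar\theta}$ near each fixed point. Define $X=-P\xi$, except that near each $\bar\theta\in\mathcal T$ we pass by a cutoff to $f_{\bar\theta}(H(\bar\theta)^{-1}\xi)$. Then $-X$ satisfies (1) everywhere, and $X$ is smooth off $\mathcal T$. Also $X=-P\xi$ outside $U$, so every nonconstant forward orbit meets $U$.

Let $B$ be a union of small disjoint sublevel sets of the Lyapunov functions of Appendix D, one around each point of $\mathcal T$. The field $X$ points strictly into $B$, and all orbits in $B$ converge to $\mathcal T$. The boundary of each component is a retract of a punctured neighbourhood, hence connected. So $\mathbb R^d\setminus B$ is connected.

By the centre-stable manifold theorem (Shub, 1987), the other fixed points have disjoint open neighbourhoods such that only a null set of orbits eventually remains in one of them. Call their union $\mathcal V$.

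*Step 2: a disc that meets the stray orbits.* Every orbit eventually remains in a large closed ball $\Omega$. Let $Y$ be the set of points of $\Omega\setminus\mathcal V$ whose orbits never enter $\operatorname{int}B$. This set is compact and contains no fixed point. Hence there are finitely many flow boxes in $U\setminus B$ such that every orbit from $Y$ runs through one of them.

We replace these boxes by finitely many pairwise disjoint compact discs $\Gamma_1,\dots,\Gamma_m$ of codimension one, transverse to $X$, which every orbit from $Y$ meets. To do so, treat the boxes in turn. The discs already chosen meet each flow segment of the next box in finitely many points. Each segment therefore has a small transverse disc, with an interval of possible heights, that avoids them. Finitely many such discs meet all segments of the box, and we place them at distinct heights.

Add a small disc $\Gamma_0\subset\partial B\cap U$. Removing the $S_i$ and the disjoint discs does not disconnect $\mathbb R^d\setminus B$. After enlarging the discs slightly, we can therefore join their boundaries in a chain by disjoint arcs in $U$, nowhere tangent to $X$. Thicken these arcs to bands transverse to $X$, with the band at $\Gamma_0$ leaving $\partial B$ on its outer side. We obtain a single compact transverse disc
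$$\Gamma\subset U\setminus\operatorname{int}B$$
containing $\Gamma_0,\dots,\Gamma_m$ in its interior.

*Step 3: inserting the plug.* Embed the solid torus $\mathbb S^1\times\{\|p\|\le3\}$ in $\operatorname{int}\Gamma$ so that its core $\{\|p\|\le1\}$ lies in $\Gamma_0$, and its shell $\{1<\|p\|<2\}$ contains $\Gamma_1,\dots,\Gamma_m$. To obtain such an embedding, begin with a small solid torus inside $\Gamma_0$. The complement of its core in $\operatorname{int}\Gamma$ is connected, so an isotopy supported there shrinks the other discs and moves them into the shell. Apply the inverse isotopy to the torus.

Flowing this torus backward for a short time gives a copy of $\mathcal B$ in $U\setminus\operatorname{int}B$, on which $X$ is a constant multiple of $\partial_z$. Replace $X$ there by the same multiple of the field in Lemma E.1, and call the result $Z$.

*Step 4: almost every orbit of $Z$ converges to $\mathcal T$.* Start outside $\mathcal B$. Passages through $\mathcal B$ with $\|p\|>2$ have the same exit point for $X$ and $Z$. So, outside $\mathcal B$, the two orbits agree up to time change until the first entry with $\|p\|\le2$. There are three cases.

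- That entry has $\|p\|<2$. The $Z$-orbit exits on $\Gamma_0\subset\partial B$, enters $\operatorname{int}B$, and converges to $\mathcal T$.
- That entry has $\|p\|=2$. The $X$-orbit meets a fixed submanifold of codimension two, which happens only for a null set of initial points.
- There is no such entry. The $X$-orbit misses $\Gamma_1,\dots,\Gamma_m$, so it never visits $Y$. Either it enters $B$, in which case the $Z$-orbit converges to $\mathcal T$, or it eventually remains in $\mathcal V$, which happens only for a null set.

Points of $\mathcal B$ with $\|p\|\ne2$ are outside $\mathcal B$ at some rational time, and flow maps preserve null sets. So almost every point of $\mathcal B$ also converges to $\mathcal T$.

*Step 5: restoring self-interest.* By Lemma E.1, $X$ and $Z$ are joined by a nonvanishing homotopy with compact support in $U$. Theorem 2 gives $\Phi$ such that $\Phi_*Z$ is improving on $U$. Put $g=-\Phi_*Z$. It equals $-X$ outside a compact subset of $U$, so it satisfies (1) everywhere, and a constant multiple of it is $a$-selfish.

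The diffeomorphism $\Phi$ preserves null sets and is the identity near every fixed point. Almost every trajectory of $\dot\theta=-g(\theta)$ therefore converges to $\mathcal T$.

Finally, each convergent trajectory enters, in finite time, a small Lyapunov sublevel set from the proof of Theorem 3. For all sufficiently small $\alpha$, its Euler approximation enters the same set and converges to the same point. Dominated convergence gives the last assertion of the theorem. ∎
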